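# Error Feedback as Soft Thresholding: The Implicit Bias of ProLoRA's Residual Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

ProLoRA compresses federated low-rank adaptation (LoRA) updates by random projection and passes the compression residual through a filter built from the LoRA factors. The filter was introduced to reduce noise. We ask whether it also changes what is learned, and show that it does, even as the learning rate tends to zero. From small initialization, FedAvg and standard error feedback first produce a rank-one adapter. ProLoRA instead produces an explicit soft thresholding of the initial gradient, with singular values proportional to $(\sigma_j-\lambda)_+/(\lambda-q\sigma_j)$, where $q$ is the compression ratio. At LoRA rank $r\ge2$, a second direction emerges exactly when $\sigma_2/\sigma_1>(1+qr)/(1+r)$. We prove this for general smooth losses and almost every initial direction, in a range that includes all $q\ge1/17$ and all $r\le7$. The filter also changes the first plateau in matrix factorization and the interpolant selected in an underdetermined problem.

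## 1 Introduction

Federated fine-tuning with LoRA (Hu et al., 2021) trains an adapter $BA$ by exchanging updates of its two factors. ProLoRA (Anonymous, 2026) shortens these messages with a random orthogonal projection (ROP). It stores the discarded part and returns it in later rounds through LoRA-aware error feedback (LA-EF), which damps the residual using the Gram matrix of the partner factor.

The analysis of ProLoRA shows that this filter cannot increase the projection noise caused by a given residual, and that gradient norms vanish at the usual rate. Neither fact says which adapter is learned. Since the filter never touches the current update, one might expect ProLoRA to follow FedAvg once the learning rate is small enough to average out the noise.

We show that this expectation is false. Under strong compression most of an update waits in the residual for many rounds, so the filter acts on the signal repeatedly. Directions that already dominate the adapter are slowed until weaker ones keep pace, and the balance they reach has a closed form. Our contributions are as follows.

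- We identify the small-step limit of ProLoRA, allowing local steps, heterogeneous clients and stochastic gradients. It is a preconditioned flow, whereas every constant scalar filter gives ordinary gradient flow.
- We determine the direction in which this flow leaves the origin, with no alignment or balancedness assumption on the initial factors.
- We deduce the rank, spectrum and escape time of the emerging adapter for the iterates of ProLoRA on a general smooth loss.
- We prove that the difference from FedAvg persists beyond the early phase in two regression problems.

## 2 Related Work

Error feedback (EF) is usually analyzed through a virtual iterate that follows the uncompressed method (Stich et al., 2018; Karimireddy et al., 2019). Wu et al. (2018) decay the residual by a scalar. Anonymous (2026) introduces the state-dependent matrix filter and proves a stationarity bound. Our averaging argument combines virtual iterates with two of its tools, its Eqs. (51) and (57).

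A second line of work studies factorized models from small initialization. Gradient flow learns one singular direction at a time, beginning with the top direction of the gradient (Gidel et al., 2019; Li et al., 2021). Xu et al. (2025) and Zhang et al. (2025) prove alignment results for LoRA. Gram preconditioners are due to earlier work on scaled gradient descent and its LoRA version (Tong et al., 2021; Zhang & Pilanci, 2024). With fixed damping (Xu et al., 2023), they reduce to a scalar at the origin.

The closest results concern optimizers that remove the greedy behavior. Kang et al. (2026) prove equal-speed growth of the active modes under orthogonalized gradients on the squared loss; see also Rhee et al. (2026). Sabanayagam & Lucey (2026) study several optimizers on an aligned, balanced invariant manifold. We know of no earlier result that derives a data-dependent spectral threshold for a Gram preconditioner from unaligned factors. Table 1 compares the regimes.

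**Table 1:** The adapter that emerges from small initialization.

| Method | Emerging adapter |
|---|---|
| Gradient flow; ROP with standard, decayed or no EF | Top singular pair |
| Orthogonalized flow | All active modes at equal speed |
| ProLoRA (this paper) | Modes $j\le r$ with $\sigma_j>\lambda$, weighted by Eq. (8) |

## 3 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Frobenius norm, with squares summed over factors, $\|\cdot\|_*$ for the nuclear norm, and $[p]=\{1,\dots,p\}$. Appendix A states the classical results we use.

### 3.1 System Model

Consider one adapter $\theta=(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$. The objective is $F(\theta)=\mathcal L(BA)$, where $\mathcal L$ is the average client loss and absorbs the frozen weights. In round $t$, each client takes $E$ SGD steps of size $\eta_l$ from $\theta^t$. Let $\Delta^t$ be $\theta^t$ minus the average endpoint.

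The ROP compressor is $\mathcal C^t(B,A)=(P_B^tB,AP_A^t)$. Here $P_B^t,P_A^t$ are fresh Haar projectors of ranks $qm$ and $qn$, with $0<q<1$. All clients share the compressor and the filter, so their average residual $e^t$ obeys

$$\widehat\Delta^t=\Delta^t+\mathcal H^te^t,\qquad \theta^{t+1}=\theta^t-\eta_g\mathcal C^t\widehat\Delta^t,\qquad e^{t+1}=(\mathcal I-\mathcal C^t)\widehat\Delta^t,\tag{1}$$

with $e^0=0$. The LA-EF filter, evaluated at $\theta^t$, is

$$\mathcal H(e_B,e_A)=\big(e_B(I+qS_B)^{-1},\,(I+qS_A)^{-1}e_A\big),\qquad S_B=\frac{rAA^\top}{\|A\|^2},\quad S_A=\frac{rB^\top B}{\|B\|^2},\tag{2}$$

where $S=I$ if the partner factor is zero. We fix $\eta_g$ and $E$ and put $\eta=\eta_gE\eta_l$.

### 3.2 Problem Definition

Start ProLoRA from $\alpha\theta_0$ with $\alpha$ small, and write the singular value decomposition of the negative initial gradient as

$$\Gamma=-\nabla\mathcal L(0)=\sum_{j=1}^p\sigma_ja_jb_j^\top .$$

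We seek the shape $BA/\|BA\|_*$ of the adapter when it first reaches a small fixed size.

## 4 The Thresholding Law

### 4.1 Technical Overview

**The filter is a preconditioner.** With the filter frozen, the expected total fraction of an update that reaches the model is

$$\mathcal K=q\sum_{j\ge0}(1-q)^j\mathcal H^j=q\,[\mathcal I-(1-q)\mathcal H]^{-1}.\tag{3}$$

For a scalar filter $\mathcal H=h\mathcal I$ this is a constant. For LA-EF it equals $(I+qS)(I+S)^{-1}$ on each factor. Define

$$k(x)=\frac{1+qrx}{1+rx},\qquad \kappa=k(1),\qquad \phi(Z)=Z\,k\!\left(\frac{Z^\top Z}{\|Z\|^2}\right),\quad\phi(0)=0,\tag{4}$$

for matrices $Z$ with $r$ columns. Then $\dot\theta=-\mathcal K\nabla F(\theta)$ reads

$$\dot B=-\nabla\mathcal L(BA)\,\phi(A^\top),\qquad \dot A^\top=-\nabla\mathcal L(BA)^\top\phi(B).\tag{5}$$

**The preconditioner survives at the origin.** The map $\phi$ is homogeneous of degree one. Near the origin, Eq. (5) is therefore governed by the *escape flow*

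$$\dot B=\Gamma\phi(A^\top),\qquad\dot A^\top=\Gamma^\top\phi(B),\tag{6}$$

which is nonlinear at every scale. The power-iteration argument used for gradient flow is unavailable. Instead, we show that the two factors synchronize and that their common direction climbs a logarithmic potential. Synchronization rests on the following inequality, proved in Appendix B.

**Proposition 1.** *The map $\phi$ is globally Lipschitz, and*

$$\langle\phi(Z)-\phi(Z'),Z-Z'\rangle\ge\frac{9q-1}{8}\,\|Z-Z'\|^2.\tag{7}$$

### 4.2 The Thresholding Operator

A direction holding a share $x_j$ of the adapter grows at rate $\sigma_jk(x_j)$. Directions that coexist must have a common rate $\lambda$, which suggests the following definition.

**Definition 1.** Let $\lambda\in(q\sigma_1,\sigma_1)$ be the number for which the weights $x_j$ below sum to one, and set

$$x_j=\frac{(\sigma_j-\lambda)_+}{r(\lambda-q\sigma_j)}\quad(j\le\min\{p,r\}),\qquad\mathcal T(\Gamma)=\sum_jx_ja_jb_j^\top.\tag{8}$$

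The sum of the weights decreases strictly from $\infty$ to $0$ on this interval, so $\lambda$ is unique. Write $\nu$ for the rank of $\mathcal T(\Gamma)$. Since $x_1=1$ means $\lambda=\kappa\sigma_1$, for $p,r\ge2$ we have $\nu\ge2$ exactly when $\sigma_2>\kappa\sigma_1$.

As $q\to0$, $\mathcal T$ becomes normalized singular value soft thresholding (Cai et al., 2010), capped at rank $r$. As $q\to1$, it keeps only the top singular pair.

## 5 Theoretical Analysis

**Assumption 1 (Smoothness).** *Samples are drawn afresh and give unbiased gradients of the client losses. As functions of $BA$, the sample gradients are bounded and Lipschitz on bounded sets, uniformly over samples.*

**Assumption 2 (Simple spectrum).** *$p\ge1$ and $\sigma_1>\dots>\sigma_p>0$.*

**Assumption 3 (Parameter range).** *$(1-9q)/8<\kappa$.*

Assumption 3 holds for every $r$ if $q\ge1/17$, and for every $q$ if $r\le7$. It also holds at $(q,r)=(1/32,8)$, so it covers every configuration whose accuracy is reported by Anonymous (2026).

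**Theorem 1 (Small-step limit).** *Let Assumption 1 hold, and let the solution $\theta(\cdot)$ of Eq. (5) from $\theta^0$ exist on $[0,T]$. As $\eta\to0$,*

$$\max_{t\le T/\eta}\|\theta^t-\theta(\eta t)\|=O_{\mathbb P}(\sqrt\eta).$$

*For a scalar filter $h\in[0,1]$, the same holds with $k$ replaced by the constant $q/(1-(1-q)h)$.*

For constant $k$, Eq. (6) is linear, and $BA/\|BA\|_*\to a_1b_1^\top$ whenever $B_0^\top a_1+A_0b_1\ne0$. For LA-EF, call $\theta_0$ *regular* if the solution of Eq. (6) from $\theta_0$ is unbounded and $BA/\|BA\|_*\to\mathcal T(\Gamma)$.

**Theorem 2 (Thresholding law).** *Let Assumptions 2 and 3 hold.*

1. *Every unbounded solution of Eq. (6) converges in direction, and $BA/\|BA\|_*\to\mathcal T(\sum_{j\in J}\sigma_ja_jb_j^\top)$ for some nonempty $J\subseteq[p]$.*
2. *Lebesgue-almost every $\theta_0=(B_0,A_0)$ is regular.*
3. *If $q\ge1/9$, then $(0,A_0)$ is regular for almost every $A_0$.*

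Part 3 covers the standard LoRA initialization. For $q<1/9$, part 2 applies once $B_0=0$ is given a Gaussian perturbation of any positive variance.

**Theorem 3 (Emerging adapter).** *Let Assumptions 1–3 hold and let $\theta_0$ be regular. Run ProLoRA from $\alpha\theta_0$, and let $\tau$ be the first round with $\|B^\tau A^\tau\|\ge\rho$. For every $\varepsilon>0$, all $\rho\le\rho_0(\varepsilon)$ and all $\alpha\le\alpha_0(\varepsilon,\rho)$,*

$$\left\|\frac{B^\tau A^\tau}{\|B^\tau A^\tau\|_*}-\mathcal T(\Gamma)\right\|\le\varepsilon,\qquad\left|\frac{\eta\tau}{\log(1/\alpha)}-\frac1\lambda\right|\le\varepsilon$$

*with probability tending to one as $\eta\to0$.*

Gradient flow escapes at time about $\log(1/\alpha)/\sigma_1$. At equal learning rates, LA-EF thus delays escape by the factor $\sigma_1/\lambda=1/k(x_1)$, which lies between $2/(1+q)$ and $1/\kappa$. All proofs are in Appendix C.

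## 6 Consequences

At ProLoRA's default $(q,r)=(1/16,8)$, we have $\kappa=1/6$. The emerging adapter has rank one only if $\sigma_1\ge6\sigma_2$. For the spectrum $\sigma_j=1/j$ with $p\ge4$, it has rank four. The next result shows that the effect outlasts the early phase.

**Theorem 4.** *Let Assumptions 2 and 3 hold and let $\theta_0$ be regular. Let $W_\alpha(t)=B(t)A(t)$ along the solution of Eq. (5) from $\alpha\theta_0$.*

1. *(First plateau.) Let $\mathcal L(W)=\frac12\|W-\Gamma\|^2$, and suppose $\lambda$ is not a singular value of $\Gamma$. Fix a sufficiently small $\rho$, and let $t_\alpha$ be the first time with $\|W_\alpha\|=\rho$. Then*
$$\lim_{T\to\infty}\limsup_{\alpha\to0}\Big\|W_\alpha(t_\alpha+T)-\sum_{j\le\nu}\sigma_ja_jb_j^\top\Big\|=0.$$
2. *(Final model.) Let $\mathcal L(W)=\frac12(\langle\Gamma,W\rangle-1)^2$. Then*
$$\lim_{\alpha\to0}\lim_{t\to\infty}W_\alpha(t)=\mathcal T(\Gamma)/\langle\Gamma,\mathcal T(\Gamma)\rangle.$$

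In part 1, the flow moves directly to the best rank-$\nu$ approximation and skips the lower-rank plateaus of gradient flow. In part 2, take the default parameters and $(\sigma_1,\sigma_2)=(21,11)$. Then $\lambda=33/8$ and $(x_1,x_2)=(3/4,1/4)$. In singular coordinates, LA-EF selects $\operatorname{diag}(3,1)/74$. Every scalar filter selects the minimum-nuclear-norm interpolant $\operatorname{diag}(1,0)/21$.

## 7 Conclusion

ProLoRA's residual filter is a scale-invariant preconditioner. Through it, the compression ratio sets a spectral threshold that decides which directions are learned together.

Two cases remain open. Outside Assumption 3, we identify the limit for almost every trajectory whose direction converges (Appendix C.3), but we do not prove convergence. For $q<1/9$ and $B_0$ exactly zero, part 1 of Theorem 2 applies, but we do not rule out the linearly unstable sets $J$. Our results concern small steps and small initialization, and we do not claim that they explain ProLoRA's measured accuracy.

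## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- Anonymous. ProLoRA: Bidirectional communication-efficient federated fine-tuning with LoRA-aware error feedback. Submission to ICLR 2027, 2026.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- J.-F. Cai, E. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.*, 2010.
- G. Gidel, F. Bach, S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. *NeurIPS*, 2019.
- J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge, 1998.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- S.-Z. Huang, P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Anal.*, 2001.
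- C. Kang, J. Yun, B. Shin, Y. Cho, C. Yun. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.
- M. Rhee, J. Simon, D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.
- M. Sabanayagam, S. Lucey. Optimizer geometry sets the pace: Spectral learning dynamics in matrix factorization. arXiv:2610.04249, 2026.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
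- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 2021.
- J. Wu, W. Huang, J. Huang, T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*, 2018.
- X. Xu, Y. Shen, Y. Chi, C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. *ICML*, 2023.
- Z. Xu et al. Understanding the learning dynamics of LoRA: A gradient flow perspective on low-rank adaptation in matrix factorization. *AISTATS*, 2025.
- F. Zhang, M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. *ICML*, 2024.
- Y. Zhang, F. Liu, Y. Chen. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. arXiv:2502.01235, 2025.

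# Appendix

## A Preliminaries

**Daleckii–Krein formula** (Bhatia, 1997, Theorem V.3.3). Let $g$ be $C^1$ and let $X$ be symmetric with eigenvalues $\xi_i$. In an eigenbasis of $X$, $Dg(X)[H]_{ij}=g[\xi_i,\xi_j]H_{ij}$. Here $g[\cdot,\cdot]$ is the divided difference, with $g[\xi,\xi]=g'(\xi)$.

**Łojasiewicz inequality** (see Absil et al., 2005). Let $\Psi$ be real analytic on a sphere and let $c\in\mathbb R$. There are $\vartheta\in[1/2,1)$ and $C$ such that $|\Psi-c|^\vartheta\le C\|\operatorname{grad}\Psi\|$ wherever $|\Psi-c|$ is sufficiently small. This form follows from the local one by compactness.

**Center-stable manifold theorem** (Shub, 1987, Theorem III.7, applied to the time-one map). Let $z$ be an equilibrium of a vector field that is smooth near $z$. Let $E^{cs}$ be the sum of the generalized eigenspaces of its linearization with nonpositive real part. There are a neighborhood $N_z$ and a $C^1$ disc tangent to $E^{cs}$ at $z$ such that the disc contains every point whose forward orbit stays in $N_z$.

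## B Proof of Proposition 1

*Proof.* The map $\phi$ is homogeneous of degree one and smooth away from zero. Its derivative is therefore bounded, so $\phi$ is Lipschitz.

Write $\phi(Z)=qZ+(1-q)\phi_0(Z)$, where $\phi_0(Z)=Z(I+Z^\top Z/c)^{-1}$ and $c=\|Z\|^2/r$. By integration along segments, it suffices to prove $\langle D,D\phi_0(Z)[D]\rangle\ge-\|D\|^2/8$ for all $Z\ne0$ and all directions $D$.

After adding zero rows, rotating and rescaling, we may take $Z$ diagonal with entries $y_j\ge0$ and $\sum_{j\le r}y_j^2=r$. Put $s_j=y_j^2$, $M_j=(1+s_j)^{-1}$ and $d_j=D_{jj}$. Differentiation gives

$$\langle D,D\phi_0(Z)[D]\rangle=\sum_{i>r,\;j\le r}M_jD_{ij}^2+\sum_{i,j\le r}M_iM_j\big(D_{ij}^2-y_iy_jD_{ij}D_{ji}\big)+\frac2r\,ab.\tag{9}$$

The last term comes from the variation of $c$, with $a=\sum_jd_jy_js_jM_j^2$ and $b=\sum_jd_jy_j$.

An off-diagonal pair contributes at least $M_iM_j(1-y_iy_j)(D_{ij}^2+D_{ji}^2)$. Its coefficient is at least $-1/8$, because $M_iM_j\le(1+y_iy_j)^{-2}$ and $(s-1)/(1+s)^2\le1/8$.

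For the diagonal terms we use the identities

$$\frac{1-s}{(1+s)^2}+\frac18=\frac{(s-3)^2}{8(1+s)^2},\qquad\frac{s}{(1+s)^2}-\frac3{16}=-\frac{(3s-1)(s-3)}{16(1+s)^2}.$$

Let $Q=\sum_jd_j^2(s_j-3)^2M_j^2$. By the first identity, the diagonal of the second sum in Eq. (9) equals $(Q-\sum_jd_j^2)/8$. The second identity, the bound $|3s-1|\le3(1+s)$ and Cauchy–Schwarz give $(a-\frac3{16}b)^2\le\frac9{256}rQ$. Since $(a-\frac3{16}b)^2+\frac34ab\ge0$,

$$\frac2r\,ab\ge-\frac8{3r}\Big(a-\frac3{16}b\Big)^2\ge-\frac3{32}Q.$$

As $3/32<1/8$, the claim follows. □

## C Proof of Main Results

### C.1 Lemmas and Their Proofs

Write Eq. (6) as $\dot\theta=\mathfrak F(\theta)$. The direction $\theta/\|\theta\|$ follows the *normalized flow*, whose field on the unit sphere is $\mathfrak F(\theta)-\langle\theta,\mathfrak F(\theta)\rangle\theta$.

Complete the singular vectors to orthonormal bases. In these bases, $B$ and $A^\top$ have rows $u_j=B^\top a_j$ and $v_j=Ab_j$. Rows with $j>p$ are constant. For $j\le p$,

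$$\dot u_j=\sigma_jK_Bv_j,\qquad\dot v_j=\sigma_jK_Au_j,$$

where $K_B=k(S_B/r)$ and $K_A=k(S_A/r)$ lie between $\kappa I$ and $I$. Hence $z_j=\langle u_j,v_j\rangle$ satisfies

$$\dot z_j\ge\kappa\sigma_j(\|u_j\|^2+\|v_j\|^2)\ge2\kappa\sigma_jz_j.\tag{10}$$

**Lemma 1 (Synchronization).** *Either $(u_j,v_j)\to0$ for all $j\le p$, or there is a least $j_0\le p$ such that $z_{j_0}(t_0)>0$ for some $t_0\ge0$. In the second case $\|\theta\|$ grows exponentially. Let $U,V$ then consist of rows $j_0,\dots,p$, and let $\beta$ be the supremum over $t\ge t_0$ of the norm of all other rows. Then $\beta<\infty$, and under Assumption 3,*

$$\frac{\|U(t)-V(t)\|+\beta}{\|\theta(t)\|}\le C\,\frac{\|U(t_0)-V(t_0)\|+\beta}{\sqrt{z_{j_0}(t_0)}}\,e^{-\gamma(t-t_0)}\tag{11}$$

*for $t\ge t_0$, with $C,\gamma>0$ independent of the solution.*

*Proof.* If $z_j\le0$ for all time, Eq. (10) shows that $\|u_j\|^2+\|v_j\|^2$ is integrable. Its derivative is at most $2\sigma_j$ times itself in absolute value, so it tends to zero. This proves the dichotomy and $\beta<\infty$. With $\sigma=\sigma_{j_0}$, Eq. (10) also gives

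$$\|\theta(t)\|^2\ge2z_{j_0}(t_0)e^{2\kappa\sigma(t-t_0)}.$$

Let $\Sigma=\operatorname{diag}(\sigma_{j_0},\dots,\sigma_p)$. Since $\phi$ is Lipschitz, $\dot U=\Sigma\phi(V)+O(\beta)$ and $\dot V=\Sigma\phi(U)+O(\beta)$. Choose $\mu>0$ with $(1-9q)/8\le\mu<\kappa$. For $D=U-V$ and $\delta^2=\langle D,\Sigma^{-1}D\rangle$, Proposition 1 gives

$$\tfrac12\tfrac{d}{dt}\delta^2\le\mu\|D\|^2+C\beta\|D\|\le\mu\sigma\delta^2+C\beta\delta.$$

Thus $\delta(t)\le C(\delta(t_0)+\beta)e^{\mu\sigma(t-t_0)}$, and Eq. (11) holds with $\gamma=(\kappa-\mu)\sigma$. □

For a positive diagonal $\Sigma$ and $\|Z\|=1$, define

$$Y(Z)=\Sigma\phi(Z)-\langle Z,\Sigma\phi(Z)\rangle Z,\qquad\Psi(Z)=\operatorname{tr}\big(\Sigma\,g(ZZ^\top)\big),$$

where $g(x)=qx+\frac{1-q}r\log(1+rx)$, so that $g'=k$. When $ZZ^\top$ is diagonal, $\Psi$ is the usual potential of a replicator equation (Hofbauer & Sigmund, 1998). The next lemma shows that it is a Lyapunov function for all $Z$. Its last step is the finite-length argument of Łojasiewicz, in a perturbed form as in Huang & Takáč (2001).

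**Lemma 2 (Potential).** *Suppose $\|Z(t)\|=1$ and $\|\dot Z-Y(Z)\|\le ae^{-\gamma t}$ for $t\ge0$. Then $Z(t)$ converges to a zero of $Y$, and $\Psi(Z(t))\ge\Psi(Z(0))-a^2/(2\gamma\kappa^3)$.*

*Proof.* Take a singular value decomposition $Z=\sum_j\sqrt{\xi_j}f_jw_j^\top$. Complete the $f_j$ to an orthonormal basis, with $\xi_i=0$ on the added vectors. Put $\Sigma_{ij}=f_i^\top\Sigma f_j$ and $\bar\lambda=\sum_j\xi_jk(\xi_j)\Sigma_{jj}$.

By the Daleckii–Krein formula, the coefficients of $f_iw_j^\top$ in $Y$ and in the spherical gradient of $\Psi$ are, respectively,

$$\sqrt{\xi_j}\,\big(k(\xi_j)\Sigma_{ij}-\bar\lambda\delta_{ij}\big)\qquad\text{and}\qquad2\sqrt{\xi_j}\,\big(g[\xi_i,\xi_j]\Sigma_{ij}-\bar\lambda\delta_{ij}\big).$$

All other coefficients vanish. For $i=j$ the second is twice the first. For $i\ne j$ it is the first times a number in $[2\kappa,2/\kappa]$, since $g'=k\in[\kappa,1]$ on $[0,1]$. Therefore $\langle\operatorname{grad}\Psi,Y\rangle\ge2\kappa\|Y\|^2$ and $\|\operatorname{grad}\Psi\|\le2\|Y\|/\kappa$. Young's inequality gives

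$$\tfrac d{dt}\Psi(Z)\ge\kappa\|Y\|^2-\kappa^{-3}a^2e^{-2\gamma t}.$$

This proves the lower bound and shows that $\Psi(Z(t))$ has a limit $\Psi_\infty$.

For large $C_1$, the function $\mathcal E=\Psi_\infty-\Psi(Z)+C_1e^{-2\gamma t}$ satisfies $-\dot{\mathcal E}\ge\kappa(\|Y\|^2+e^{-2\gamma t})$. It tends to zero, so it is positive. For large $t$, the Łojasiewicz inequality gives $\mathcal E^\vartheta\le C(\|Y\|+e^{-\gamma t})$. Hence

$$-\tfrac d{dt}\mathcal E^{1-\vartheta}\ge c\,(\|Y\|+e^{-\gamma t})$$

for some $c>0$. Both $\|Y\|$ and $\|\dot Z\|$ are thus integrable, so $Z$ converges to a zero of $Y$. □

Call a unit vector $\theta$ a *ray* if $\mathfrak F(\theta)=\lambda'\theta$ with $\lambda'>0$. Call it *principal* if $2BA=\mathcal T(\Gamma)$, and let $\mathcal O$ be the set of principal rays. Every zero $Z$ of $Y$ gives a ray with $U=V=Z/\sqrt2$ and all other rows zero.

**Lemma 3 (Rays).** *Let Assumption 2 hold. At a ray, rows beyond $p$ vanish and $u_j=v_j$ for $j\le p$. The nonzero rows, indexed by a set $J$, are orthogonal, and $x_j'=2\|u_j\|^2$ satisfies $\sigma_jk(x_j')=\lambda'$ on $J$. The set $J$ determines $\lambda'$ and $x'$. Moreover:*

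1. *At a non-principal ray there are $i\in[p]\setminus J$ and a unit vector $w$ such that the linear functional $\ell(\theta)=\langle u_i+v_i,w\rangle$ satisfies $\ell\circ D\mathfrak F=\lambda''\ell$ with $\lambda''>\lambda'$.*
2. *For $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, the maximizers of $\Psi$ correspond exactly to the principal rays.*

*Proof.* Rows beyond $p$ vanish because $\lambda'>0$. On the first $p$ rows, $\lambda'U=\Sigma\phi(V)$ and $\lambda'V=\Sigma\phi(U)$. Both factors are therefore nonzero, and

$$\phi(V)^\top V=\lambda'U^\top\Sigma^{-1}V=U^\top\phi(U).$$

With $f_c(y)=yk(y/c)$, this reads $f_{\|V\|^2}(V^\top V)=f_{\|U\|^2}(U^\top U)$. Each $f_c$ is an increasing bijection of $[0,\infty)$, and $f_c(y)$ is nondecreasing in $c$. If, say, $\|U\|\ge\|V\|$, then $U^\top U\preceq V^\top V$, and comparing traces forces equality. So $K_A=K_B=:K$.

Now $\lambda'(u_j-v_j)=-\sigma_jK(u_j-v_j)$ gives $u_j=v_j$. The nonzero rows are eigenvectors of $K$ with the distinct eigenvalues $\lambda'/\sigma_j$. Hence they are orthogonal, $|J|\le r$, and $k(x_j')=\lambda'/\sigma_j$. Solving gives $x_j'=(\sigma_j-\lambda')/(r(\lambda'-q\sigma_j))$, and $\sum_Jx_j'=1$ determines $\lambda'$ by monotonicity.

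Suppose $J=[d]$, where $d=\min\{p,r\}$ or $\sigma_{d+1}\le\lambda'$. Then $\lambda'=\lambda$ and the ray is principal. Otherwise, for the least $i\in[p]\setminus J$, one of two cases occurs.

- Some $j\in J$ exceeds $i$. Take $w=u_j/\|u_j\|$ and $\lambda''=\lambda'\sigma_i/\sigma_j$.
- $|J|<r$ and $\sigma_i>\lambda'$. Take $w$ orthogonal to all rows and $\lambda''=\sigma_i$.

In both cases $\sigma_iKw=\lambda''w$. Since $u_i=v_i=0$, variations of $K_A$ and $K_B$ do not enter the linearization of row $i$. This proves part 1.

By the proof of Lemma 2, maximizers of $\Psi$ are zeros of $Y$. At a zero, $\Psi=\sum_j\sigma_jg(x_j')$. In the first case above, swapping $x_i'$ and $x_j'$ increases this sum. In the second, moving a little mass from $J$ to $i$ increases it at rate $\sigma_i-\lambda'$. Both changes keep the rank at most $r$. Thus every maximizer is principal, and all principal rays have the same value of $\Psi$. □

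**Lemma 4 (Stability).** *Under Assumptions 2 and 3, the compact set $\mathcal O$ is asymptotically stable for the normalized flow.*

*Proof.* Start within a small distance $\delta$ of $\mathcal O$. Then $z_1(0)\ge x_1/4$ and $\|U(0)-V(0)\|+\beta=O(\delta)$. By Lemma 1, the left side of Eq. (11) is $O(\delta)e^{-\gamma t}$. Thus $Z=U/\|U\|$ satisfies Lemma 2 with $a=O(\delta)$, and $\Psi(Z(t))\ge\max\Psi-O(\delta)$ for all $t$.

By compactness, $Z$ stays as close to the maximizers as we wish when $\delta$ is small. By Lemma 3, $\Psi$ takes finitely many values on the zeros of $Y$. For small $\delta$, the limit of $Z$ is therefore a maximizer. □

### C.2 Proof of Theorem 1

*Proof.* Multiply $\Delta^t$ by $\chi(\theta^t)$, where $\chi$ is a compactly supported Lipschitz cutoff equal to one within distance one of $\theta([0,T])$. It suffices to treat this modified process, since it agrees with ProLoRA as long as the error is below one. The field $G=\chi\mathcal K\nabla F$ is bounded and Lipschitz by Proposition 1. For small $\eta$, Assumption 1 gives

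$$\|\Delta^t\|\le C\eta,\qquad\|\Delta_A^t\|\le C\eta(\|B^t\|+\eta),\qquad\eta_g\mathbb E_t\Delta^t=\eta\chi(\theta^t)\nabla F(\theta^t)+O(\eta^2),\tag{12}$$

and symmetrically for $\Delta_B^t$. Here $\mathbb E_t$ conditions on the history before round $t$. The middle bound holds because every $A$-gradient contains the local $B$ as a factor.

**Residual size.** Unrolling Eq. (1) writes $e_A^{t+1}$ as a sum over $0\le j\le t$. The $j$-th term is $\Delta_A^{t-j}$ passed through $j+1$ complementary projections and $j$ filters. Write its norm as $\pi_{t,j}\|\Delta_A^{t-j}\|$, with $\pi_{t,j}=0$ if $\Delta_A^{t-j}=0$. The filters are contractions, and each fresh projection multiplies the expected squared norm by $1-q$. So $\mathbb E\pi_{t,j}^2\le(1-q)^{j+1}$.

The same holds for $B$. Hence $e^t$, $\widehat\Delta^t$ and $\theta^{t+1}-\theta^t$ are $O(\eta)$ in $L^2$, uniformly in $t$.

**Virtual iterate.** Let $\mathcal M=\mathcal K\mathcal H$, so that $q\mathcal I+(1-q)\mathcal M=\mathcal K$. For $y^t=\theta^t-\eta_g\mathcal M^te^t$,

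$$y^{t+1}-y^t=-\eta_g\big[\mathcal C^t\widehat\Delta^t+\mathcal M^t(\mathcal I-\mathcal C^t)\widehat\Delta^t-\mathcal M^te^t\big]-\eta_g(\mathcal M^{t+1}-\mathcal M^t)e^{t+1}.$$

The mean of the bracket over the projection is $\mathcal K^t\widehat\Delta^t-\mathcal M^te^t=\mathcal K^t\Delta^t$.

The last term vanishes for a scalar filter. For LA-EF, $\mathcal M$ acts on $e_A$ by $M_A=(I+S_A)^{-1}$. As a function of $B$, this is bounded, homogeneous of degree zero and smooth away from zero. Therefore

$$\|M_A^{t+1}-M_A^t\|\,\|B^t\|\le C\|B^{t+1}-B^t\|.$$

Using Eq. (12) and $\|B^{t-j}\|\le\|B^t\|+\|\theta^t-\theta^{t-j}\|$, we obtain

$$\|(M_A^{t+1}-M_A^t)e_A^{t+1}\|\le C\eta\sum_j\pi_{t,j}\big(\|\theta^{t+1}-\theta^t\|+\|\theta^t-\theta^{t-j}\|+\eta\big).$$

By Cauchy–Schwarz, the expectation is at most $C\eta^2\sum_j(j+2)(1-q)^{j/2}=O(\eta^2)$. The $B$ side is symmetric.

**Comparison with the flow.** Since $\theta^t-y^t$ is $O(\eta)$ in $L^2$, we have shown that

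$$y^{t+1}=y^t-\eta G(y^t)+\zeta^t+R^t,$$

where the $\zeta^t$ are martingale differences, $\mathbb E\|\zeta^t\|^2=O(\eta^2)$ and $\mathbb E\|R^t\|=O(\eta^2)$. The inequalities of Doob and Grönwall give $\mathbb E\max_{t\le T/\eta}\|y^t-\theta(\eta t)\|=O(\sqrt\eta)$. Finally, $\mathbb E\max_t\|e^t\|^2\le\sum_t\mathbb E\|e^t\|^2=O(\eta)$, which transfers the bound to $\theta^t$. □

### C.3 Proof of Theorem 2

*Proof.* **Part 1.** An unbounded solution falls under the second case of Lemma 1. By Eq. (11), $Z=U/\|U\|$ eventually satisfies the hypothesis of Lemma 2. So $\theta/\|\theta\|$ converges to a ray, and Lemma 3 identifies its product.

**Part 2.** The field $\mathfrak F$ is Lipschitz. It is divergence free, because $\dot B$ depends only on $A$ and $\dot A$ only on $B$. Its flow maps are therefore bi-Lipschitz and preserve volume.

Suppose the first case of Lemma 1 held on a set of positive measure. By Egorov's theorem, the first $p$ rows would tend to zero uniformly on a bounded subset of positive measure. The other rows are constant, so the volume of this subset would tend to zero under the flow, a contradiction. Almost every solution is thus unbounded.

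We exclude non-principal rays by the method of Lee et al. (2016). At such a ray $z$, the functional $\ell$ of Lemma 3 vanishes at $z$. It is a left eigenvector of the linearized normalized flow with eigenvalue $\lambda''-\lambda'>0$, so it also vanishes on $E^{cs}$.

Fix a small $\epsilon>0$. Shrink the open neighborhood $N_z$ until, on the part of the center-stable disc inside it, $|\ell|\le\epsilon$ and $\ell$ is $\epsilon$-Lipschitz. Let $\mathcal W_z$ be the cone over this part. For unit vectors, $\|s\theta-s'\theta'\|^2=(s-s')^2+ss'\|\theta-\theta'\|^2$, and so

$$|\ell(\theta-\theta')|\le2\epsilon\|\theta-\theta'\|\qquad(\theta,\theta'\in\mathcal W_z).\tag{13}$$

Thus $\mathcal W_z$ lies in a Lipschitz graph over $\ker\ell$ and is null. Countably many $N_z$ cover the non-principal rays. A solution converging to such a ray lies in one of the corresponding $\mathcal W_z$ at some integer time. Its initial point therefore lies in a countable union of null sets.

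This argument does not use Assumption 3. Without that assumption, an unbounded solution still grows exponentially, so any limit of its direction is a ray. This proves the conditional statement in Section 7.

**Part 3.** Let $B_0=0$ and fix the rows of $A_0^\top$ beyond $p$. Let $U,V$ denote the first $p$ rows. If $V(0)\ne0$, the solution is unbounded by Eq. (10).

For two such solutions, write $\delta$ for their difference, which is supported on the first $p$ rows. Since $q\ge1/9$, Proposition 1 gives

$$\tfrac d{dt}\langle\delta U,\Sigma^{-1}\delta V\rangle=\langle\delta\phi(A^\top),\delta A^\top\rangle+\langle\delta B,\delta\phi(B)\rangle\ge0.$$

The inner product starts at zero, so it stays nonnegative. Equivalently, $\|\Sigma^{-1/2}(\delta U-\delta V)\|\le\|\Sigma^{-1/2}\delta P\|$ for $P=U+V$. Hence $\|\delta\theta\|\le C\|\delta P\|$ at all times, with $C$ depending only on $\sigma_1/\sigma_p$.

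Choose $\epsilon<1/(4C)$ in Eq. (13), and consider the solutions that lie in a given $\mathcal W_z$ at a given integer time $t$. The functional $\ell$ is a unit linear functional of $P$, and these solutions satisfy $|\ell(\delta P(t))|\le\frac12\|\delta P(t)\|$. Their values $P(t)$ therefore form a null subset of $\mathbb R^{p\times r}$. The backward flow is Lipschitz, so $V(0)$ is a Lipschitz function of $P(t)$, and the corresponding $V(0)$ also form a null set. A countable union and Fubini's theorem finish the proof. □

### C.4 Proof of Theorem 3

*Proof.* Consider Eq. (5) from $\alpha\theta_0$. While $\|BA\|\le2\rho$, its field differs from $\mathfrak F$ by at most $C\rho\|\theta\|$. Its direction thus follows the normalized flow up to a perturbation of size $O(\rho)$.

Fix a small $\epsilon>0$. By Lemma 4 and compactness, there are $\delta\le\epsilon$ and $T_1$ with the following property. Unperturbed orbits starting within $\delta$ of $\mathcal O$ remain within $\epsilon/2$ of it, and are within $\delta/2$ at time $T_1$. Since $\theta_0$ is regular, part 1 of Theorem 2 shows that its unperturbed direction is within $\delta/2$ of $\mathcal O$ at some time $T_0$.

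Choose $\rho$ so small that, by Grönwall's inequality, the perturbation moves any orbit by at most $\delta/2$ over time $\max\{T_0,T_1\}$. For small $\alpha$, the level $\|BA\|=\rho/2$ is not reached by time $T_0$. Induction over intervals of length $T_1$ shows that the direction stays within $\epsilon$ of $\mathcal O$ from time $T_0$ until $\|BA\|=2\rho$. On that interval,

$$\frac{BA}{\|BA\|_*}=\mathcal T(\Gamma)+O(\epsilon),\qquad\|BA\|\asymp\|\theta\|^2,\qquad\frac d{dt}\log\|\theta\|=\lambda+O(\epsilon+\rho).\tag{14}$$

As $\alpha\to0$, the first hitting times of the levels $\rho/2$ and $2\rho$ are therefore both

$$\big(1/\lambda+O(\epsilon+\rho)+o(1)\big)\log(1/\alpha).$$

Fix a small $\alpha$ and apply Theorem 1 up to the second of these times. With probability tending to one, $\eta\tau$ lies between them and $\theta^\tau$ is arbitrarily close to $\theta(\eta\tau)$. Taking $\epsilon$ and $\rho$ small relative to $\varepsilon$ proves both claims. □

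### C.5 Proof of Theorem 4

*Proof.* **Part 1.** By Eq. (14), the points $\theta(t_\alpha)$ are bounded and $t_\alpha\to\infty$. Take any limit point, and consider the solution of Eq. (5) passing through it at time zero. This solution exists for all $t\le0$. There it satisfies Eq. (14), and its direction is within $\epsilon$ of $\mathcal O$. Below, $o(1)$ denotes a quantity that is small when $\epsilon$ and $\rho$ are small.

We use the following observation three times. Suppose $0\le\omega\le C\|\theta\|^d$ and $\dot\omega\le(c+o(1))\omega$ on $(-\infty,0]$, where $c<d\lambda$. Integrating from time $s$ and letting $s\to-\infty$ shows that $\omega\equiv0$.

*Rows beyond $\nu$ vanish.* For $i>\nu$, the norm of $(u_i,v_i)$ grows at rate at most $\sigma_i\|K\|_{\rm op}+o(1)$. Here $K$ is evaluated at a principal ray, and $\sigma_i=0$ for $i>p$. If $\nu<r$, then $\|K\|_{\rm op}=1$ and $\sigma_i<\lambda$. If $\nu=r$, then $\|K\|_{\rm op}=\lambda/\sigma_r$ and $\sigma_i<\sigma_r$. The observation applies with $d=1$.

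*The remaining rows satisfy $U=V$.* The additional term in the equation for $U-V$ is $VU^\top\phi(U)-UV^\top\phi(V)$, of norm $O(\|\theta\|^2\|U-V\|)$. As in Lemma 1, $\|\Sigma^{-1/2}(U-V)\|$ grows at rate at most $\mu\sigma_1+o(1)$. Since $\mu\sigma_1<\kappa\sigma_1\le\lambda$, the observation applies again.

*The matrix $X=UU^\top$ is diagonal.* We now have

$$\dot X=(\Sigma-X)f(X)+f(X)(\Sigma-X),\qquad f(X)=Xk(X/\operatorname{tr}X).$$

Let $\omega$ be the norm of the off-diagonal part of $X$, and put $f_i=x_ik(x_i)=\lambda x_i/\sigma_i$. The Daleckii–Krein formula gives $\dot X_{ij}=c_{ij}X_{ij}+o(1)\omega$ for $i\ne j$, where

$$c_{ij}=(\sigma_i+\sigma_j)\frac{f_i-f_j}{x_i-x_j}=2\lambda-\frac{(\sigma_i-\sigma_j)(f_i+f_j)}{x_i-x_j}<2\lambda.$$

The observation applies with $d=2$.

By uniqueness of solutions, this diagonal form persists for $t\ge0$. The diagonal entries $w_j$, $j\le\nu$, solve

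$$\dot w_j=2(\sigma_j-w_j)\,w_j\,k\Big(w_j\Big/\sum_iw_i\Big),$$

with $w_j(0)\asymp\rho$ by Eq. (14). Since $k\ge\kappa$, we get $w_j\to\sigma_j$, uniformly over the choice of limit point. Continuous dependence on initial data over $[0,T]$ proves part 1.

**Part 2.** Let $\bar\theta(s)$ solve Eq. (6) from $\theta_0$. By Eq. (10), $y(s)=\langle\Gamma,\bar B\bar A\rangle=\sum_j\sigma_jz_j(s)$ increases strictly to infinity. By homogeneity, the solution of Eq. (5) is $\alpha\bar\theta(s(t))$, where $\dot s=1-\alpha^2y(s)$ and $s(0)=0$.

For small $\alpha$, $s(t)$ increases to the root $s_\alpha$ of $\alpha^2y(s_\alpha)=1$. Hence $W_\alpha(t)$ tends to $\bar B\bar A/\langle\Gamma,\bar B\bar A\rangle$ evaluated at $s_\alpha$. Since $s_\alpha\to\infty$ as $\alpha\to0$, regularity of $\theta_0$ gives the claim. □
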